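# Constantine's Mint: How Much Trusted Data It Takes to Learn as if Under No Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

A few trusted samples on the server can keep a model accurate when most workers are Byzantine. Accuracy, however, says nothing about backdoors and other targeted attacks. We ask how many trusted samples are needed before the adversary has no influence on the distribution of the trained model.

Without assumptions on the data, the answer is negative for every class of classifiers. At Byzantine ratio $\beta$, a secure federation of any size is worth only $O(1/\beta)$ workers. At $\beta\ge 1/2$, the trusted set must be large enough to train on by itself.

Knowledge of the feature distribution changes the answer. For $d$-dimensional linear classifiers with Gaussian features and random label noise, training alone takes $m=d/\varepsilon$ samples. With $n$ workers, of whom only one is benign and holds $M$ samples, we prove that
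$$S\approx m\cdot\min\Big\{1,\ \sqrt{\tfrac{\log n}{d}}+\tfrac mM\Big\}$$
trusted samples are necessary and sufficient, up to a factor $O(\sqrt{\log d})$ for small $\varepsilon$. Our defense, *Mint*, uses one round. Under every attack, its output is negligibly far from a fixed Gaussian around the true parameter. The lower bound holds even for defenses that protect only individual predictions. For general classes with a known feature distribution, we characterize the cost by random partitions of the class.

*A mint melts the coins it is handed and strikes new ones, so that no mark left by the bearer survives.*

## 1 Introduction

Aggregation rules based on robust statistics require a benign majority [2, 3]. To go beyond this limit, a line of defenses gives the server a small trusted dataset and uses it to judge the workers [1, 4, 5, 6, 7]. Pan et al. [1] report a striking result of this kind. With very few validation samples, their agent GAA reaches nearly the attack-free accuracy, in some cases with 90% of the workers compromised.

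This success concerns overall accuracy. A model can be accurate and still misbehave on inputs chosen by the attacker [9, 10], and such behavior can be infeasible to detect [11]. Pan et al. test attacks on classes missing from the validation set, and they name targeted attacks as an open challenge [1, §6.3, §7]. Their stated aim is a system that performs as though nobody had attacked it. Taken literally, this aim would settle the challenge, since an adversary who cannot change the distribution of the model cannot plant anything in it.

The server can always reach this aim by ignoring the workers and training alone. The question is whether it can do so with much less trusted data.

**Our Work.** We determine when it can, and by how much. For linear classifiers with Gaussian features and data-rich workers, three tasks have three different costs:

- Staying accurate takes $O(\log n/\varepsilon)$ trusted samples.
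- Removing the adversary's influence takes about $\sqrt{d\log n}/\varepsilon$.
- Training alone takes $m=d/\varepsilon$.

The saving is paid for with benign data. The geometric mean $\sqrt{SM}$ of the trusted and benign sample sizes must be of order at least $m$.

**Contributions.**

- We design Mint, whose influence is $O(e^{-\lambda})$ at a cost polynomial in $\lambda$ (Theorem 1).
- We prove a lower bound for all interactive protocols that matches Mint in $d$, $\varepsilon$, $n$ and $M$, up to $O(\sqrt{\log d})$ (Theorem 2).
- We show that a distribution-free defense gains nothing from a malicious-majority federation, for any class of classifiers. A weaker version holds for every bounded loss (Theorem 3).
- We characterize the cost for every finite class with a known feature distribution (Theorem 4).

All proofs are in Appendix A.

## 2 Background and Preliminaries

**Distributed Learning with a Validation Set.** There is one server and there are $n\ge2$ workers. The server holds $S$ samples from an unknown distribution $\mathcal D$, and each worker holds $M$ samples. All samples are independent. A *protocol* is any randomized interaction after which the server outputs a model. We do not limit rounds, messages or computation, so gradient aggregation is a special case. We write $\mathcal A(\mathcal D)$ for the law of the output when every worker is benign.

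**Classification with Label Noise.** Features $x$ have a fixed distribution, and $\mathrm{dis}(h,h')=\Pr[h(x)\ne h'(x)]$. The label $y$ is the value of a true classifier, flipped independently with a known probability $\eta<1/2$. We put $\kappa=1-2\eta$.

**Definition 1 (Linear Model).** *The features are $x=(x_0,u)\sim\mathcal N(0,I_{1+d})$. The true classifier is $h_w(x)=\mathrm{sign}(x_0+\langle w,u\rangle)$ with $\|w\|\le1$, and $0<\eta<1/2$. The server outputs $\theta\in\mathbb R^d$, and its error is $\|\theta-w\|$.*

We set $\mathrm{sign}(0)=1$. The disagreement of $h_\theta$ and $h_w$ is the angle between $(1,\theta)$ and $(1,w)$ divided by $\pi$. On the unit ball this gives
$$\frac{\|\theta-w\|}{2\pi}\le \mathrm{dis}(h_\theta,h_w)\le\frac{\|\theta-w\|}{\pi}.\tag{1}$$

Throughout, $m=d/\varepsilon$, and $c,C,C_0$ are positive constants depending only on $\eta$. We write $\mathrm{TV}$ for total variation distance and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le H$.

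## 3 Security Settings

### 3.1 Threat Model

The adversary knows the protocol and $\mathcal D$. Before the data are drawn, it takes control of at most $\beta n$ workers, where $\beta\in\{1/n,\dots,1-1/n\}$. It then sees the data of all workers and makes its own workers behave arbitrarily. It does not see the server's samples or private randomness. The attacks in our lower bounds do not need to see any benign data.

**Definition 2 (Security).** *A protocol is $(\varepsilon,\rho)$-secure for a family of distributions if both conditions below hold for every $\mathcal D$ in the family.*

1. *A model drawn from $\mathcal A(\mathcal D)$ has error at most $\varepsilon$ with probability at least $1-\rho$.*
2. *Under every attack, the law of the output is within $\rho$ of $\mathcal A(\mathcal D)$ in total variation.*

*It is* pointwise *$(\varepsilon,\rho)$-secure if the second condition is required only for events of the form $\{h(x)=y\}$, where $h$ is the output and $x,y$ are fixed.*

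Security covers every goal an attacker might have, including goals that concern the parameters themselves. Pointwise security only says that the attacker cannot shift the prediction on a chosen trigger.

### 3.2 Previous Defenses

**Validation-based aggregation** [1, 4, 5, 6, 7] tolerates a Byzantine majority. Its guarantees bound the loss, the gradient norm or the parameter error, and the adversary may steer the model within those bounds.

**Certified ensembles** [13] protect individual predictions by voting, for a limited number of malicious workers.

**Oblivious mitigation**, due to Goldwasser, Shafer, Vafa and Vaikuntanathan [12], is the closest earlier work. It cleans a suspect model so that the result is close to a distribution independent of that model. Definition 2 adapts this idea. Their constructions handle Fourier-heavy targets globally, and nearly linear or polynomial real-valued targets one prediction at a time. We know of no earlier matching bounds on the trusted data that such a guarantee requires.

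**Table 1: Comparison of guarantees.**

| Defense | Untrusted party | What is protected |
|---|---|---|
| Robust statistics [2, 3] | a minority of workers | convergence |
| Validation-based [1, 4–7] | a majority of workers | convergence |
| Certified ensembles [13] | few workers | single predictions |
| Oblivious mitigation [12] | the model's supplier | output law or single predictions |
| Mint | all workers but one | output law, at near-optimal cost |

## 4 Defense with Mint

### 4.1 Overview

**4.1.1 Security Assumptions.** Our first two assumptions are those of [1].

**Assumption 1.** The adversary cannot read or alter the server's state.

**Assumption 2.** At least one worker, whose identity is unknown, is benign throughout.

**Assumption 3.** The validation set and the benign data follow the linear model.

**4.1.2 Defender's Goals.** Put $s=\varepsilon/(3\sqrt d)$. The server aims to output a sample from $\mathcal N(w,s^2I)$, whatever the workers submit. It has too few samples to estimate $w$ to this accuracy by itself.

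**4.1.3 Methodology Overview.** The server first uses validation to select a submitted model $v$. The residual $\delta=w-v$ is short, but the adversary may choose its direction. Adding noise to $v$ would hide the residual only if $\|\delta\|\lesssim\rho s$. That approach costs a factor $1/\rho$ and needs a very accurate benign worker.

Mint cancels the residual instead. Among samples close to the decision boundary of $v$, the mean label is a linear function of $\langle\delta,u\rangle$, apart from a rare event. The sum of the signed features of these samples therefore points along $\delta$ in expectation. This sum is very noisy, but its noise is nearly Gaussian, so it can serve as part of the noise that the output should contain. The server adds the remainder.

The number of samples in the sum is made Poisson. In the Fourier domain each sample then contributes a factor $1+i\langle\delta,\xi\rangle/\nu$, and
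$$\mathbb E_{k\sim\mathrm{Poisson}(\nu)}\big(1+i\langle\delta,\xi\rangle/\nu\big)^k=e^{i\langle\delta,\xi\rangle}.\tag{2}$$
The right side is a translation by exactly $\delta$. Thus the entire distribution of the output is corrected.

### 4.2 The Algorithm

**Algorithm 1: Mint.** Here $S$ is even and $R=\kappa^2Ss^2/400$. To abort is to output $0$.

1. Each worker submits a parameter in the unit ball, trained as in Lemma 2. Other submissions are ignored.
2. Let $v$ be the submission with the fewest mistakes on the first half of the validation set.
3. Set $\Gamma=I+vv^\top$, $\ c_v=(2\pi(1+\|v\|^2))^{-1/2}$, $\ \nu=c_vSR/4$ and $\tau=R/(\kappa\nu)$.
4. Draw $N\sim\mathrm{Poisson}(S/4)$, and abort if $N>S/2$. Take $N$ samples from the second half.
5. For each of them compute $t=x_0+\langle v,u\rangle$. Discard it if $|t|>R$. Otherwise keep it with probability $\min\{1,\tfrac12e^{t^2/2-t\langle v,u\rangle}\}$.
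6. Let $(u_1,y_1),\dots,(u_k,y_k)$ be the kept samples, and abort if $k>12\nu$. Output
$$\theta=v+\tau\sum_{i=1}^k y_i\Gamma u_i+\zeta,\qquad \zeta\sim\mathcal N(0,\ s^2I-k\tau^2\Gamma).$$

The covariance in Step 6 is positive semidefinite by (4) in Appendix A.2. The server runs in time $O(nSd)$.

### 4.3 Analytical Results

**Theorem 1.** *Let $1\le\lambda\le d$, $\Lambda=\lambda+\ln d$ and $\varepsilon\le\Lambda^{-1/2}$. For all $n$ and $M$, the linear model has an $(\varepsilon,Ce^{-\lambda})$-secure protocol at $\beta=1-1/n$ with*
$$S\le Cm\cdot\min\Big\{1,\ \Lambda^{1/4}\sqrt{\frac{\ln n+\lambda}{d}}+\Lambda^{1/2}\,\frac mM\Big\}.$$
*The protocol either trains on the validation set alone or runs Mint. In the second case, its output is within $Ce^{-\lambda}$ of $\mathcal N(w,s^2I)$ under every attack.*

In words, once $M$ exceeds $m$, doubling the benign worker's data halves the trusted data needed. This continues until $S$ reaches about $\sqrt{d\log n}/\varepsilon$.

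## 5 Attacks on Arbitrary Defenses

### 5.1 Attacking Patterns

In our attacks, each Byzantine worker either stays silent or runs the benign code on fabricated data.

- **Twin Attack.** The Byzantine side acts as a benign party for a nearby distribution. Only the validation set can break the symmetry.
- **Enumeration Attack.** The workers present all sign patterns on about $\log_2n$ coordinates, and agree on the others.
- **Injection Attack.** A few workers add rare samples, so that the federation looks benign for a slightly different distribution.

### 5.2 Results & Analysis

**5.2.1 The Linear Model.**

**Theorem 2.** *Let $d\ge3$ and $\varepsilon\le1/2000$. Every protocol for the linear model that is pointwise $(\varepsilon,1/10)$-secure at $\beta=1-1/n$ satisfies*
$$S\ge cm\cdot\min\Big\{1,\ \sqrt{\frac{\ln n}{d}}+\frac mM\Big\}.$$

**Corollary 1.** *Let $d\ge C$, $\varepsilon\le c/\sqrt{\ln d}$ and $\rho=1/10$. For all $n$ and $M$, the least possible $S$ is $m\min\{1,\sqrt{\ln n/d}+m/M\}$, up to a factor $O(\sqrt{\ln d})$. This holds for both security and pointwise security.*

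The corollary is Theorem 1 with constant $\lambda$, together with Theorem 2. It shows that protecting the whole model costs almost no more than protecting one prediction. The $\ln n$ term comes from the enumeration attack and persists when the workers have unlimited data. The $m/M$ term comes from the twin attack and already appears with two workers.

**5.2.2 Unrestricted Distributions.** Define the *effective sample size*
$$\bar S=\begin{cases}\max\{S,1\},&\beta\ge1/2,\\ \lceil S+M/\beta\rceil,&\beta<1/2.\end{cases}$$

**Theorem 3.** *Fix any $n$, $M$ and $\beta$.*

*(a) Let $\mathcal H$ be any class of classifiers, with any label set, and let error mean misclassification probability. Suppose a protocol is pointwise $(\varepsilon,1/20)$-secure for all distributions realizable by $\mathcal H$. Then a single learner with $10\bar S$ samples has expected error at most $5\varepsilon$ on all of them.*

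*(b) Take any model class and any loss with values in $[0,1]$ whose minimum risk is attained, and let error mean excess risk. Suppose a protocol is $(\varepsilon,1/20)$-secure for all distributions. Then a single learner with $20\bar S\lceil2/\varepsilon^2\rceil$ samples has error at most $4\varepsilon$ with probability at least $2/3$.*

For classes of VC dimension $d\ge2$ and small $\varepsilon$, part (a) and the standard lower bound [24] give $\bar S=\Omega(d/\varepsilon)$. The number of workers does not appear.

The quantity $\bar S$ has the right order. When $\beta\ge1/2$, the server can train alone. When $\beta\le\rho$, it can add the data of $\lfloor\rho/\beta\rfloor$ random workers, who are all benign with probability at least $1-\rho$.

**5.2.3 General Classes with Known Features.** The difference between Theorems 1 and 3 has a geometric explanation.

**Definition 3.** *An $(r,\varepsilon,\rho)$-partition of $\mathcal H$ is a random partition into cells of $\mathrm{dis}$-diameter at most $\varepsilon$, such that each fixed pair at distance at most $r$ is separated with probability at most $\rho$.*

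**Theorem 4.** *Fix a feature distribution, a noise rate $\eta\in[0,1/2)$ and a finite class $\mathcal H$ containing the true classifier. Let error mean disagreement with that classifier.*

*(a) If an $(\varepsilon,\rho)$-secure protocol exists with $\beta\ge1/2$ and $S\ge1$, then $\mathcal H$ has a $(\rho/S,4\varepsilon,8\rho)$-partition.*

*(b) If $\mathcal H$ has an $(r,\varepsilon,\rho/4)$-partition, then an $(\varepsilon,\rho)$-secure protocol exists at $\beta=1-1/n$ whenever $S\ge C\ln(n/\rho)/r$ and $M\ge C\ln(2|\mathcal H|/\rho)/r$.*

With data-rich workers, the trusted sample size is thus the inverse of the largest feasible $r$, up to a factor $\log n$ and constants in $\varepsilon$ and $\rho$, for fixed $\rho$.

Every finite subset of $\mathbb R^p$ has a random partition into cells of diameter at most $\varepsilon$ that separates any $a,b$ with probability $O(\sqrt p\,\|a-b\|/\varepsilon)$ [17]. The square-root saving therefore extends beyond the linear model.

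**Corollary 2.** *If $(\mathcal H,\mathrm{dis})$ embeds in Euclidean $\mathbb R^p$ with distortion $K$, then $S=O\big(K\sqrt p\,\ln(n/\rho)/(\rho\varepsilon)\big)$ suffices for large enough $M$.*

## 6 Discussion

**On Assumptions 1 & 2.** Mint sends nothing that depends on the validation set before its final output. Workers that pretend to be benign, or change roles over time, gain nothing against it.

**On Assumption 3.** The proof of Theorem 1 uses the benign worker only to obtain one submission near the parameter $w$ that labels the validation set. It therefore allows one form of the quasi-validation set of [1]. If the benign data are labeled by a parameter within $r_0$ of $w$, the radius in (3) grows by $O(r_0)$, and $S$ grows by $O(\sqrt\Lambda\,r_0d/\varepsilon^2)$.

The jump in the label probability at the decision boundary is essential. With logistic labels, the enumeration attack gives $S=\Omega(d/\varepsilon^2)$, which is the usual parametric cost of training alone (Appendix A.3).

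**On the Threat Model.** Our lower bounds do not contradict the experiments of [1], which measure overall accuracy. They show that, in the settings of Theorems 2 and 3, no refinement of the aggregation policy can make a validation set of constant size protect against targeted attacks as the dimension grows.

**Limitations and Future Directions.** Our results are theoretical, and Mint uses both the Gaussian feature law and the value of $\eta$. Three questions remain open:

- Can the $\sqrt{\log d}$ gap in Corollary 1 be closed?
- Is the factor $\varepsilon^{-2}$ in Theorem 3(b) necessary?
- Can Theorem 1 be matched when the $M$ benign samples are spread over many small workers?

## 7 More Related Work

**Untrusted Data and Targeted Poisoning.** Charikar, Steinhardt and Valiant [8] introduced semi-verified learning, in which a few trusted samples resolve the ambiguity left by a corrupted majority. Refereed learning [25] uses two competing provers to compare models. Both aim at accuracy. Targeted poisoning of a small fraction of individual samples is studied in [14, 15]. For binary classes, the case $M=1$, $S=0$ of Theorem 3(a) parallels the lower bounds in that line of work, and subsampling is used there as a defense.

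**Sources of the Techniques.** The proof of Theorem 3 uses the classical link between stability and generalization [16]. The proof of Theorem 4 uses correlated sampling [18] and randomized rounding, as in replicable learning [19]. A correction step followed by noise appears in certified data removal [22], and estimation from samples near a decision boundary appears in [23]. Identity (2) underlies the Poisson estimator used in exact simulation [21]. The enumeration attack follows the methods of Assouad and Fano [26], and Lemma 3 is a symmetric case of Enflo's cube inequality [20].

To our knowledge, two steps are new. One is the use of (2), with a variance correction, to erase an adversarial starting point. The other is the use of the cube inequality to trade trusted against benign data.

## 8 Conclusion

We have studied the trusted data needed to deny a Byzantine majority any influence on a trained model. For distribution-free classification, the server needs about as much as it would to train alone. For linear classifiers with Gaussian features, the dependence on dimension falls from $d$ to $\sqrt d$, provided that a benign worker holds correspondingly more data. Mint attains this trade-off up to a factor $O(\sqrt{\log d})$.

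## A Proofs

### A.1 Selection by Counting Mistakes

**Lemma 1.** *Let two fixed classifiers $g,g_0$ disagree with the true one with probabilities $a$ and $a_0\le a/2$. On $N$ fresh samples, $g$ makes no more mistakes than $g_0$ with probability at most $e^{-cNa}$.*

*Proof.* The difference of the two mistake indicators lies in $[-1,1]$. Its mean is $\kappa(a-a_0)\ge\kappa a/2$, and its second moment is at most $a+a_0\le2a$. Apply Bernstein's inequality. ∎

**Lemma 2.** *In the linear model, $M$ samples suffice to find a point of the unit ball within $Cd/M$ of $w$, with probability at least $1-e^{-d}$.*

*Proof.* Choose the point with the fewest mistakes in a maximal $(d/M)$-separated subset of the ball. This set has a point within $d/M$ of $w$. By a volume bound, it has at most $(2^{j+1}+1)^d$ points at distance between $2^{j-1}d/M$ and $2^jd/M$ from $w$. For $j\ge3$, Lemma 1 and (1) show that each of these is chosen with probability at most $e^{-c2^jd}$. For a large constant $j_0$, the total over $j\ge j_0$ is at most $e^{-d}$. ∎

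The workers may use any other learner with this guarantee.

### A.2 Proof of Theorem 1

Let $S$ be the least even integer above
$$C\Big(\frac{\Lambda^{1/4}\sqrt{d(\ln n+\lambda)}}{\varepsilon}+\frac{\Lambda^{1/2}d^2}{\varepsilon^2M}\Big).$$
If $S>m$, the server instead applies Lemma 2 to $O(m)$ validation samples and ignores the workers. Assume from now on that $S\le m$, and run Mint.

**Step 1: selection and parameters.** The submissions are independent of the validation set. Apply Lemma 2 to a benign worker. Then apply Lemma 1 and (1) to each submission and take a union bound. With probability at least $1-2e^{-\lambda}$,
$$\|w-v\|\le r:=C_0\Big(\frac dM+\frac{\ln n+\lambda}{S}\Big),\tag{3}$$
where we take $C_0\ge15$. Condition on such a $v$ and put $\delta=w-v$. The second half of the validation set is still fresh.

Recall that $R=\kappa^2S\varepsilon^2/(3600d)$ and note that $0.28\le c_v\le0.4$. If $C$ is large compared with $C_0$, then
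$$r\sqrt{2\Lambda}\le R\le\frac1{2\sqrt\Lambda},\qquad \lambda\le\nu\le d,\qquad \nu\tau^2=\frac{s^2}{100c_v}\le\frac{s^2}{28}.\tag{4}$$
The lower bound on $R$ follows from the choice of $S$. The assumption $S\le d/\varepsilon$ gives $R\le\varepsilon/3600$, and hence the upper bounds on $R$ and $\nu$. Also $\nu\ge Sr/15\ge\lambda$. Since $\Gamma\preceq2I$, the last inequality in (4) gives $k\tau^2\Gamma\preceq s^2I$ for $k\le12\nu$.

**Step 2: the kept samples.** We have $S\ge12\lambda$, so the first abort has probability at most $e^{-S/12}\le e^{-\lambda}$. At this cost we may assume an unlimited supply of samples and remove that abort.

Write $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. The joint density of $(t,u)$ is
$$c_v\,\varphi_{\Gamma^{-1}}(u)\,e^{t\langle v,u\rangle-t^2/2}.$$
If the acceptance probability were not capped at $1$, the kept samples would form a Poisson process of intensity $(c_vS/8)\varphi_{\Gamma^{-1}}(u)$ on $\{|t|\le R\}$. Its total mass is $\nu$.

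The cap matters only when $|\langle v,u\rangle|>1/(2R)$. Under $\varphi_{\Gamma^{-1}}$, the variance of $\langle v,u\rangle$ is at most $1/2$. The two intensities therefore differ by total mass at most $2\nu e^{-1/(4R^2)}\le2e^{-\lambda}$. At this further cost we use the uncapped process.

Now $k\sim\mathrm{Poisson}(\nu)$. In each kept sample, $t$ is uniform on $[-R,R]$ and independent of $u\sim\mathcal N(0,\Gamma^{-1})$. The clean label is $\mathrm{sign}(t+\langle\delta,u\rangle)$, so
$$\mathbb E[y\mid u]=\kappa\,\mathrm{clip}(\langle\delta,u\rangle/R),$$
where clip truncates to $[-1,1]$. This function of $u$ is odd. Hence $z=y\Gamma u$ has density
$$q(z)=\varphi_\Gamma(z)\Big(1+\kappa\,\mathrm{clip}\big(\langle\delta,\Gamma^{-1}z\rangle/R\big)\Big).$$

Let $\tilde q$ be the signed density obtained by removing the clip. Under $\varphi_\Gamma$, the variable $Y=\langle\delta,\Gamma^{-1}z\rangle$ is a centered Gaussian with variance at most $r^2$. By (4),
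$$\|q-\tilde q\|_1\le\frac{\mathbb E\big[|Y|\mathbf 1_{|Y|>R}\big]}{R}\le e^{-R^2/(2r^2)}\le e^{-\Lambda}.\tag{5}$$

**Step 3: exact cancellation.** Gaussian integration by parts gives
$$\int e^{i\langle\xi,z\rangle}\tilde q(z)\,dz=e^{-\xi^\top\Gamma\xi/2}\big(1+i\kappa\langle\delta,\xi\rangle/R\big).$$
For $k\le12\nu$, let $P_k$ be the density of $\theta-v$ given $k$. It is the convolution of $k$ copies of $q$, each scaled by $\tau$, with the law of $\zeta$. Replace every $q$ by $\tilde q$. The factors involving $\Gamma$ cancel, and $\tau\kappa/R=1/\nu$. The resulting signed density $G_k$ therefore has Fourier transform
$$e^{-s^2\|\xi\|^2/2}\big(1+i\langle\delta,\xi\rangle/\nu\big)^k.\tag{6}$$
Expanding the convolution and using (5) gives $\|P_k-G_k\|_1\le(1+e^{-\Lambda})^k-1$.

Define $G_k$ by (6) for all $k\ge0$, that is, $G_k=(1-\nu^{-1}\langle\delta,\nabla\rangle)^k\varphi_{s^2I}$. Let $\pi_k$ be the $\mathrm{Poisson}(\nu)$ weights. Step 4 shows that $\sum_k\pi_kG_k$ converges absolutely in $L^1$. By (2) and (6), its sum is the density of $\mathcal N(\delta,s^2I)$.

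**Step 4: the tail.** Put $a=\|\delta\|/(\nu s)$. Since $\|\delta\|\le R\le\nu\tau$, (4) gives $a^2\le1/(28\nu)$. We have
$$G_k/\varphi_{s^2I}=\sum_j\binom kja^j\,\mathrm{He}_j,$$
where the Hermite polynomials $\mathrm{He}_j$ are evaluated at the standardized coordinate along $\delta$. They are orthogonal with squared norms $j!$. By Cauchy–Schwarz and $\binom kj j!\le k^j$,
$$\|G_k\|_1^2\le\sum_j\binom kj^2j!\,a^{2j}\le(1+ka^2)^k.$$
For $k>12\nu$, the bound $\pi_k\le(e\nu/k)^k$ now gives
$$\pi_k\max\{1,\|G_k\|_1\}\le\Big(\frac{e\nu}{k}\sqrt{1+\frac{k}{28\nu}}\Big)^k\le2^{-k}.$$
The $L^1$ distance between the law of $\theta-v$ and $\mathcal N(\delta,s^2I)$ is therefore at most
$$\sum_k\pi_k\big((1+e^{-\Lambda})^k-1\big)+2\sum_{k>12\nu}2^{-k}\le e^{\nu e^{-\Lambda}}-1+2^{2-12\nu}\le3e^{-\lambda}.$$

Since $v+\delta=w$, the output is within $Ce^{-\lambda}$ of $\mathcal N(w,s^2I)$. This holds under every attack, including the absence of an attack. The triangle inequality gives the second condition of Definition 2.

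A sample from this Gaussian lies within $s(\sqrt d+\sqrt{2\lambda})\le\varepsilon$ of $w$ with probability at least $1-e^{-\lambda}$. This gives the first condition. ∎

### A.3 Proof of Theorem 2

It suffices to prove the two bounds
$$S\ge cm\min\{1,\sqrt{\ln n/d}\}\qquad\text{and}\qquad S\ge cm\min\{1,m/M\}.$$

**The enumeration attack.** Put $L=\min\{\lfloor\log_2n\rfloor,d\}$ and $\sigma=10\varepsilon/\sqrt d$. Let $w=\sigma b$ with $b$ uniform in $\{\pm1\}^d$. Let $J$ be an independent uniform set of $L$ coordinates.

An output within $\varepsilon$ of $w$ has at most $d/100$ wrong signs. Without an attack, the expected fraction of wrong signs in $J$ is therefore at most $0.11$.

Assign one worker to each pattern in $\{\pm1\}^J$, and leave only the worker assigned to $b_J$ benign. Every other assigned worker runs the benign code on data labeled by $w$ with its own pattern substituted on $J$. The remaining workers are silent.

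The sign of $\theta_j$ is the prediction $h_\theta(0,e_j)$. By pointwise security, the expected fraction of wrong signs in $J$ under this attack is at most $0.21$. Let $\mathrm{ent}$ denote binary entropy in nats. Fano's inequality for each bit and concavity of entropy give
$$I(b_J;\theta\mid J,b_{J^c})\ge L\big(\ln2-\mathrm{ent}(0.21)\big)\ge L/6.\tag{7}$$

Given $J$ and $b_{J^c}$, the datasets used by the workers are independent of $b_J$. The information in (7) is thus at most $S$ times the entropy of one clean label given its features, $J$ and $b_{J^c}$.

To bound this entropy, put $t=x_0+\sigma\langle b_{J^c},u_{J^c}\rangle$. By Hoeffding's inequality over $b_J$, the clean label differs from $\mathrm{sign}(t)$ with probability at most $\exp(-t^2/(2\sigma^2\|u_J\|^2))$. The variable $t$ is independent of $u_J$ and has density at most $(2\pi)^{-1/2}$. Since $\mathrm{ent}(p)\le2\sqrt p$, the entropy is at most
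$$\mathbb E\int\frac{2}{\sqrt{2\pi}}\,e^{-t^2/(4\sigma^2\|u_J\|^2)}\,dt=2\sqrt2\,\sigma\,\mathbb E\|u_J\|\le3\sigma\sqrt L.$$
With (7) this gives $S\ge\sqrt{dL}/(180\varepsilon)$, which is the first bound.

For the remark on logistic labels in Section 6, take $L=1$. Shifting a logit by $\sigma u_j$ changes the label law by at most $\sigma^2u_j^2/8$ in KL divergence. Each sample thus carries at most $\sigma^2/8$ nats about $b_j$, and (7) gives $S=\Omega(d/\varepsilon^2)$.

**The twin attack.** Here we must show that a short shift of $w$ is hard to detect when the other coordinates are known only through the workers' data. Those unknown coordinates make the validation labels dependent, so the usual product bounds do not apply. The following lemma replaces them.

**Lemma 3.** *Let $T_1,\dots,T_S$ be commuting measurable involutions, and let $Q$ be a probability measure. Then*
$$H^2(Q,\ T_1\cdots T_SQ)\le\sum_iH^2(Q,\ T_iQ).$$

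*Proof.* Let $\mu$ be the sum of the images of $Q$ under the finite group generated by the $T_i$, and put $f=\sqrt{dQ/d\mu}$. The $T_i$ act on $L^2(\mu)$ as commuting self-adjoint unitaries. On each joint eigenspace they are signs, so $I-\prod_iT_i\preceq\sum_i(I-T_i)$. Finally, $H^2(Q,TQ)=2\langle f,(I-T)f\rangle$ for each $T$ in the group. ∎

*Step 1: security gives a test.* Draw $w$ uniformly from the centered cube of side $1/\sqrt d$, and put $\Delta=20\varepsilon/\sqrt d$. An output within $\varepsilon$ of $w$ has at most $d/100$ coordinates with error at least $\Delta/2$. So some coordinate $j$ satisfies
$$\Pr\big[|\theta_j-w_j|\ge\Delta/2\big]\le0.11$$
without an attack. Fix this $j$ and put $w'=w+\Delta e_j$, which lies in the unit ball. The laws of $w$ and $w'$ are within $20\varepsilon\le0.01$ in total variation. The corresponding probability for $w'$ is therefore at most $0.12$.

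Let worker 1 run the benign code on a set $X$ of $M$ samples from the model $w$. Let worker 2 run it on a set $X'$ of $M$ samples from the model $w'$. The other workers are silent. If the truth is $w$, this is an attack that leaves worker 1 benign. If the truth is $w'$, it is an attack that leaves worker 2 benign.

The event $\theta_j\ge w_j+\Delta/2$ says that the prediction at $(-w_j-\Delta/2,\ e_j)$ is $1$. By pointwise security, it has probability at most $0.21$ in the first case and at least $0.78$ in the second.

Let $P$ and $P'$ be the laws of $(w_j,X,X',B)$ in the two cases, where $B$ is the validation set. In both cases the output is the same randomized function of $(X,X',B)$. Hence
$$H^2(P,P')\ge\mathrm{TV}(P,P')^2\ge1/4.\tag{8}$$

*Step 2: reduction to one sample.* Let $Q$ be the law of $\big(w_j,X,X',(Z_i,Z_i')_{i\le S}\big)$, where each $Z_i$ comes from the model $w$ and each $Z_i'$ from the model $w'$. Let $T_i$ exchange $Z_i$ and $Z_i'$. Deleting the second entry of every pair maps $Q$ to $P$, and maps $T_1\cdots T_SQ$ to $P'$. By data processing, Lemma 3 and symmetry,
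$$H^2(P,P')\le S\cdot H^2(Q,T_1Q).\tag{9}$$

Let $\mathcal F$ consist of all the variables in this tuple except the first pair. Define
$$g(x)=\Pr\big[h_w(x)\ne h_{w'}(x)\mid\mathcal F\big].$$
Condition on $\mathcal F$ and on the features $x,x'$ of the first pair. These have the same law under $Q$ and $T_1Q$. The two conditional laws of the pair of labels are within $g(x)+g(x')$ in total variation. Both give probability at least $\eta^2$ to each of the four outcomes. Since $(\sqrt p-\sqrt q)^2\le(p-q)^2/(4\eta^2)$ for $p,q\ge\eta^2$,
$$H^2(Q,T_1Q)\le\eta^{-2}\,\mathbb E\big(g(x)+g(x')\big)^2\le4\eta^{-2}\,\mathbb E\,g(x)^2.\tag{10}$$

*Step 3: the posterior is spread out.* Add to $\mathcal F$ the clean labels of its $N\le2M+2S$ samples. By Jensen's inequality this can only increase $\mathbb E\,g(x)^2$. Put $d'=d-1$. The coordinates of $w$ other than $j$ are now conditionally uniform on one cell of an arrangement of $N$ hyperplanes in a $d'$-dimensional cube.

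Let $\tilde w$ be a conditionally independent copy of $w$. Then $\mathbb E\,g(x)^2$ is the probability that the shift by $\Delta e_j$ changes both $h_w(x)$ and $h_{\tilde w}(x)$. This requires two things:

- $x_0$ lies in an interval of length $\Delta|u_j|$ determined by $w$ and $u$;
- $|\langle w-\tilde w,u\rangle|\le\Delta|u_j|$.

Since $w_j=\tilde w_j$, the inner product is independent of $u_j$. Bounding both Gaussian densities by their maxima gives
$$\mathbb E\,g(x)^2\le\frac{\Delta^2}{\pi}\,\mathbb E\frac1{\|w-\tilde w\|}.\tag{11}$$

Let $p$ be the fraction of the cube's volume in the cell. The unit ball of $\mathbb R^{d'}$ has volume at most $(2\pi e/d')^{d'/2}$, so a ball with the cell's volume has radius $\varrho\ge p^{1/d'}/6$. Among sets of a given volume, the ball centered at $w$ maximizes the mean inverse distance to $w$. For that ball the mean is $d'/((d'-1)\varrho)\le2/\varrho$.

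Given $w_j$ and the features, $\mathbb E[1/p]$ is the number of cells of positive volume. This number is at most $\binom{N+d'}{d'}\le(e(N+d')/d')^{d'}$. By Jensen's inequality,
$$\mathbb E\frac1{\|w-\tilde w\|}\le12\,\mathbb E\,p^{-1/d'}\le\frac{12e(N+d')}{d'}.\tag{12}$$

Combining (8)–(12) with $\Delta^2=400\varepsilon^2/d$ gives
$$S\,(M+S+d)\ge cm^2.$$
Since $d\le m$, this implies $S\ge cm\min\{1,m/M\}$ with a smaller constant. ∎

### A.4 Proof of Theorem 3

**Lemma 4.** *Let a protocol be $(\varepsilon,\rho)$-secure for both $\mathcal D$ and $\mathcal D'$.*

*(a) If $\beta\ge1/2$, then $\mathrm{TV}(\mathcal A(\mathcal D),\mathcal A(\mathcal D'))\le2\rho+S\cdot\mathrm{TV}(\mathcal D,\mathcal D')$.*

*(b) For any $\beta$, if $\mathcal D'=(1-\gamma)\mathcal D+\gamma\mathcal G$ for some distribution $\mathcal G$, then $\mathrm{TV}(\mathcal A(\mathcal D),\mathcal A(\mathcal D'))\le2\rho+\bar S\gamma$.*

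*Under pointwise security, the same bounds hold for each event $\{h(x)=y\}$.*

*Proof.* (a) Split the workers into two groups of size at most $\lceil n/2\rceil\le\beta n$. One group runs the benign code on data from $\mathcal D$, and the other on data from $\mathcal D'$. This is a valid attack whichever distribution is true. The two executions differ only in the validation set, whose laws are within $S\cdot\mathrm{TV}(\mathcal D,\mathcal D')$. Apply security to both.

(b) For $\beta\ge1/2$, use (a). Otherwise write $(\mathcal D')^M=(1-p)\mathcal D^M+pQ$, where $p=1-(1-\gamma)^M\le M\gamma$. Suppose the truth is $\mathcal D$. The adversary marks each worker independently with probability $p$. If at most $\beta n$ are marked, it corrupts them and runs the benign code on independent datasets from $Q$. If more are marked, which has probability at most $p/\beta$, it does nothing.

The inputs of this execution are within $p/\beta+S\gamma\le\bar S\gamma$ of those of the attack-free execution under $\mathcal D'$. Apply security under $\mathcal D$. ∎

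For a sample $X$, write $\mathcal D_X$ for its empirical distribution. A single learner holding $X$ knows $\mathcal A(\mathcal D_X)$, because it can simulate all parties by resampling from $X$.

**Proof of (a).** Given $N=10\bar S$ samples $X$ and a test point $x$, the learner predicts the label that $h(x)$ takes with probability above $1/2$ under $h\sim\mathcal A(\mathcal D_X)$. If there is no such label, it predicts arbitrarily.

Fix a realizable sample $Y=((x_i,y_i))_{i\le N+1}$ and draw $h\sim\mathcal A(\mathcal D_Y)$. Let $p_i$ be the probability that $h$ errs on sample $i$ and has error at most $\varepsilon$ on $\mathcal D_Y$. The average of the $p_i$ is at most $\varepsilon$. Hence $p_i\le1/5$ for all but a $5\varepsilon$ fraction of the indices.

Take such an index $i$, and apply Lemma 4(b) to $\mathcal D_{Y\setminus i}$ and $\mathcal D_Y$ with $\gamma=1/(N+1)$. A draw from $\mathcal A(\mathcal D_{Y\setminus i})$ errs on sample $i$ with probability at most
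$$\tfrac15+\tfrac1{20}+\tfrac2{20}+\tfrac1{10}<\tfrac12.$$
The learner trained on $Y\setminus i$ therefore predicts $y_i$. Its leave-one-out error is at most $5\varepsilon$, and by exchangeability so is its expected error.

**Proof of (b).** Put $k=\lceil2/\varepsilon^2\rceil$. The learner takes a sample $X$ of size $20\bar Sk$ and outputs $h\sim\mathcal A(\mathcal D_X)$.

For the analysis, draw $k$ further samples $G$, and draw $h^+\sim\mathcal A(\mathcal D_{X\cup G})$. Let $\mathrm{OPT}$ be the minimum risk, and let $E$ be the set of models whose mean loss on $G$ is at most $\mathrm{OPT}+3\varepsilon$. Three facts hold:

- Except with probability $e^{-4}$, a fixed optimal model has mean loss at most $\mathrm{OPT}+\varepsilon$ on $X\cup G$, by Hoeffding's inequality.
- Except with probability $1/20$, $h^+$ is $\varepsilon$-optimal on $X\cup G$.
- Except with probability $e^{-4}$, the mean loss of $h^+$ on $G$ exceeds that on $X\cup G$ by at most $\varepsilon$. Indeed, given $h^+$ and the multiset $X\cup G$, the set $G$ is a uniform subsample, and Hoeffding's inequality holds without replacement.

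Thus $\Pr[h^+\notin E]\le1/20+2e^{-4}$. Apply Lemma 4(b) for each fixed $X$ and $G$, with $\gamma\le1/(20\bar S)$. This gives $\Pr[h\notin E]\le1/5+2e^{-4}$.

Finally, $h$ is independent of $G$. One more use of Hoeffding's inequality shows that its risk exceeds $\mathrm{OPT}+4\varepsilon$ with probability at most $1/5+3e^{-4}<1/3$. ∎

### A.5 Proof of Theorem 4

**(a)** Round the output to a nearest member of $\mathcal H$. Let $\mu_h$ be its attack-free law when the true classifier is $h$. A draw from $\mu_h$ is within $2\varepsilon$ of $h$ with probability at least $1-\rho$.

The data distributions of $h$ and $h'$ are within $\mathrm{dis}(h,h')$ in total variation. By Lemma 4(a), $\mathrm{TV}(\mu_h,\mu_{h'})\le3\rho$ whenever $\mathrm{dis}(h,h')\le\rho/S$.

Correlated sampling [18] gives jointly distributed $Y_h\sim\mu_h$ with $\Pr[Y_h\ne Y_{h'}]\le2\,\mathrm{TV}(\mu_h,\mu_{h'})$ for all pairs. Make $h$ a singleton cell if $\mathrm{dis}(Y_h,h)>2\varepsilon$, and group the other classifiers by the value of $Y_h$. Every cell has diameter at most $4\varepsilon$. A pair within $\rho/S$ is separated with probability at most $6\rho+2\rho$.

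**(b)** Each worker submits a member of $\mathcal H$ with the fewest mistakes on its data. The server selects the submission $g$ with the fewest mistakes on the validation set. By Lemma 1 and two union bounds, except with probability $\rho/4$, a benign submission is within $r/2$ of the true classifier $h$ and $g$ is within $r$ of $h$.

The server then draws the partition and outputs the first member of the cell of $g$, in a fixed order on $\mathcal H$. The partition is independent of $g$. Under every attack, the output therefore equals the first member of the cell of $h$, except with probability $\rho/2$. That member is within $\varepsilon$ of $h$, and its law does not depend on the attack. Both conditions of Definition 2 follow. ∎
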